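# Convergence With Optimal Exponent of Incremental Extreme Learning Machines With Logistic or Tanh Units Along Digital (t, n)-Sequences

Claude

*Autonomous unpublished manuscript*

***Abstract*— The incremental extreme learning machine (ELM) adds one hidden unit at a time and never revises an output weight. This brief analyzes the unmodified algorithm when the hidden weights follow a digital (t, n)-sequence, such as those of Sobol', Faure, Niederreiter, or Niederreiter–Xing. For a class of analytic activations containing the logistic function and the hyperbolic tangent, we prove convergence for every square integrable target. For targets of finite variation norm, the error after N units is at most $N^{-1/2+o(1)}$. The bound is deterministic and uniform over digital shifts and starting indices, and no choice of the hidden weights improves its exponent on that class. Moreover, if random or greedy weights give a target the rate $N^{-\theta}$ with $\theta\le1/2$, then every digital (t, n)-sequence gives it the rate $N^{-\theta+o(1)}$.**

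***Index Terms*— Convergence rate, digital sequences, extreme learning machines (ELMs), Kaczmarz algorithm, universal approximation.**

## I. Introduction

In the incremental extreme learning machine (ELM) of [1], the hidden weights are assigned without looking at the target, and each output weight is fitted once to the current residual. Cervellera and Macciò [2] proposed taking the hidden weights from a low-discrepancy sequence, and they tested the Sobol' and Niederreiter–Xing sequences. Their main theorem asserts, without a rate, that the residual vanishes whenever the discrepancy does.

The argument in [2] rests on the fact that every unit is approached again after a bounded number of steps. However, the iteration is the Kaczmarz algorithm in a Hilbert space [3], that is, a product of orthogonal projections. For such products, recurrence typically gives weak convergence [4], while convergence in norm is a separate question [5]. We therefore do not use that theorem, and we prove convergence independently.

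The closest rates known to us require independent random units. Berthier, Bach, and Gaillard [6] obtain a mean squared error $O(N^{-\alpha})$ when the target and the units have regularity of order $\alpha$. Sharp last-iterate bounds for a weaker loss are given in [7] and [8]. Stochastic approximation with low-discrepancy points has been studied in finite dimension with decreasing steps [9]. Optimal rates for deterministic hidden weights are available when all the output weights are fitted jointly [10], [11], which is a different algorithm.

Here, the original rule is analyzed along an arbitrary digital (t, n)-sequence. For the activations of Definition 1, which include the logistic function, the hyperbolic tangent, the arctangent, and the softplus, the results are as follows.

1) The residual vanishes for every target in $L^2$. For targets of finite variation norm, it is $O(N^{-1/2+C/\sqrt{\log\log N}})$.
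2) On that class, the exponent 1/2 cannot be improved by any assignment of the hidden weights.
3) For each target, every exponent up to 1/2 reached by some assignment, even a random or greedy one, is reached by every digital (t, n)-sequence.

The results concern exact $L^2$ inner products, and the constants depend on the dimension. Nondigital sequences and the sine and cosine activations are not covered.

The proof has two main steps. First, the correlation between the residual and the units varies slowly under dilations of the weights, and this is incompatible with a fine oscillation that is invariant under a digital net. Second, digital shifts reorder the units, and at most scales the reordering has little effect. The analysis also adapts the hole-filling device of Widman [12], the Ritt estimate for products of projections [13], and the iteration over scales used in homogenization [14].

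## II. Learning Framework

Let $X\subset\mathbb R^d$ be compact with positive measure, let $n=d+1$, and let $W=[-B,B]^n$. For $w=(\alpha,\beta)\in W$, put $\sigma_w(x)=\sigma(\alpha^{\mathsf T}x+\beta)$ and $u_w=\sigma_w/\|\sigma_w\|$, with the norm of $L^2(X)$. Given a target $f\in L^2(X)$ and weights $w_1,w_2,\ldots$, the residuals are

$$e_0=f,\qquad c_N=\frac{\langle e_{N-1},\sigma_{w_N}\rangle}{\|\sigma_{w_N}\|^2},\qquad e_N=e_{N-1}-c_N\sigma_{w_N}.\tag{1}$$

If $\sigma_w=0$, we set $u_w=0$ and the step does nothing. With $a_N=\langle e_{N-1},u_{w_N}\rangle$, we have $e_N=e_{N-1}-a_Nu_{w_N}$ and $\|e_{N-1}\|^2-\|e_N\|^2=a_N^2$.

For $e\in L^2(X)$, define on $W$ the functions $\gamma_e(w)=\langle e,\sigma_w\rangle$ and $h_e(w)=\langle e,u_w\rangle$.

*Definition 1:* A real analytic, nonpolynomial function $\sigma:\mathbb R\to\mathbb R$ is admissible if the following conditions hold.

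a) Either $\sigma$ has no real zero, or its only real zero is a simple one at the origin.

b) There is $C$ such that, for all $e\in L^2(X)$, $\rho\in(0,1/2]$, and $w\in(1-\rho)W$, the function $s\mapsto\gamma_e((1+s)w)$ extends holomorphically to $|s|<\rho/C$, with modulus at most $C\|\gamma_e\|_{C^2(W)}$.

*Definition 2:* The variation norm $\|f\|_{\mathcal V}$ is the infimum of $|\mu|(W)$ over the signed measures $\mu$ with $f=\int_Wu_w\,d\mu(w)$.

This is the usual way of measuring targets in the approximation theory of shallow networks [15]. Rescaling the argument of $\sigma$, we take $B=1/2$, so that $W$ has unit volume. The positive constants $C$ and $c$ may change from line to line. They depend only on $\sigma$, $X$, $B$, and the parameters $b$, $t$ below.

## III. Overview of Digital Sequences

Let $b$ be a prime power, and identify the digits $0,\ldots,b-1$ with the field $\mathbb F_b$, matching the zeros. The base-$b$ digits of $w+(1/2,\ldots,1/2)$ identify $W$, up to a null set, with the vector space $G=(\mathbb F_b^{\mathbb N})^n$. Its addition is written $\oplus$, and the digital shift $\tau_v(w)=w\oplus v$ preserves measure.

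Let $G_\ell$ be the subspace on which the first $\ell$ digits of every coordinate vanish. Its cosets are the *cells of level* $\ell$, which are cubes of side $b^{-\ell}$. The operator $E_\ell$ averages over these cells and commutes with every $\tau_v$.

*Definition 3:* Given $v_*,v_0,v_1,\ldots\in G$, the point of index $j=\sum_kj_kb^k$ of a shifted digital sequence is

$$v_*\oplus j_0v_0\oplus j_1v_1\oplus\cdots.\tag{2}$$

Let $V_q=\operatorname{span}\{v_0,\ldots,v_{q-1}\}$. We call (2) a digital (t, n)-sequence if

$$V_q+G_\ell=G\quad\text{whenever }q\ge n\ell+t.\tag{3}$$

The $v_k$ are the columns of the generator matrices. Condition (3) is the usual net property restricted to cubes, so it holds for the Sobol', Faure, Niederreiter, and Niederreiter–Xing sequences [16, Chs. 4 and 8]. It is preserved by linear scrambling. The weights $w_1,w_2,\ldots$ will be consecutive points of (2), starting from any index.

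Two elementary facts will be used. Let $\operatorname{osc}_\ell F$ be the root mean square, over the cells of level $\ell$, of the oscillation of $F$ on a cell. Let $[F]$ be the root mean square of $F$ on a coset of $V_q$, with $q\ge n\ell+t$. Such a coset has equally many points in all cells of level $\ell$, so

$$\big|\,[F]-\|F\|\,\big|\le\operatorname{osc}_\ell F.\tag{4}$$

Next, let $U$ be a finite subspace with $U+G_{\ell'}=G_\ell$, and let $A$ be a union of cells of level $\ell'$. Then

$$\frac1{|U|}\sum_{v\in U}\|F\circ\tau_v\|_{L^2(A)}^2=\int_WF^2\,E_\ell1_A.\tag{5}$$

## IV. Analysis of the Convergence Rate

We begin with the activations.

*Lemma 1:* The hyperbolic tangent, the logistic function, the arctangent, and the softplus $\log(1+\exp z)$ are admissible for every $B$.

*Proof:* Only b) needs a proof. Let $\varrho(z)=2z/(z^2+\pi^2/4)$. The partial fraction expansion of $\tanh$ and Möbius inversion give

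$$\tanh z=\sum_{k\text{ odd}}\frac{\varrho(z/k)}k,\qquad\varrho(z)=\sum_{k\text{ odd}}\frac{\mu(k)}k\tanh(z/k),$$

where $\mu$ is the Möbius function. Let $\tilde\gamma$ be the function $\gamma_e$ formed with $\varrho$ in place of $\tanh$. The second identity shows that $\operatorname{Lip}_W\tilde\gamma\le2\operatorname{Lip}_W\gamma_e$.

With $\mathbf b=(0,\ldots,0,1)$ and $w\in(1-\rho)W$, consider

$$F(y_1,y_2)=y_2^{-1}\big[\tilde\gamma((w+y_1\mathbf b)/y_2)-\tilde\gamma(y_1\mathbf b/y_2)\big].$$

Since $y_2^{-1}\varrho((z+y_1)/y_2)=2\operatorname{Re}(z+y_1+\mathrm i\pi y_2/2)^{-1}$, the function $F$ is harmonic in $(y_1,\pi y_2/2)$. It is bounded by $C|w|\operatorname{Lip}\gamma_e$ within distance $c\rho$ of $(0,1)$. By the Poisson formula, it extends holomorphically to a complex ball of radius $c\rho$, with a bound of the same form.

Hence the same is true of $\tilde\gamma((1+s)w)=(1+s)^{-1}F(0,(1+s)^{-1})$. Apply this at the points $w/k$ and sum the first identity, whose terms are $O(k^{-2}\operatorname{Lip}\gamma_e)$. This proves b) for $\tanh$, even with the $C^1$ norm.

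The logistic function is $1/2+\tanh(z/2)/2$. For the arctangent, $\arctan((z+y_1)/y_2)$ is itself harmonic. For the softplus, the partial derivatives of $\gamma_e$ are functions of the same kind for the logistic activation, and we integrate in $s$. ■

From now on, $\sigma$ is admissible. For $D\ge3$, put $|e|_D^2=\|h_e\|^2+b^{-D}\|e\|^2$. Let $W_\rho=\{w\in(1-\rho)W:|w|\ge\rho\}$.

*Lemma 2:* For all $e\in L^2(X)$,

$$\|h_e\|_\infty+\sup_{w\ne0}|w||\nabla h_e(w)|+b^{\ell/2}\operatorname{osc}_\ell h_e\le CD^C|e|_D,\tag{6}$$

$$\|w\cdot\nabla h_e\|_{L^2(W_\rho)}\le C\rho^{-2}(\log D)^C|e|_D.\tag{7}$$

*Proof:* We use the Markov and Nikolskii inequalities [17]: on a fixed cube, polynomials of degree at most $D$ satisfy $\|p\|_{C^k}\le C_kD^{C_k}\|p\|_{L^2}$.

The map $w\mapsto\sigma_w$ is holomorphic near $W$. Thus $\gamma_e$ is within $Cb^{-D}\|e\|$, in $C^2(W)$, of a polynomial of degree $CD$, and $\|\gamma_e\|_{C^2}\le CD^C|e|_D$.

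The function $\nu(w)=\|\sigma_w\|$ is Lipschitz. By a), either $\nu\ge c$, or $\gamma_e(0)=0$ and $\nu\ge c|w|$. As $h_e=\gamma_e/\nu$, the first two terms of (6) are bounded as stated. The third follows from $\int_W\min(1,b^{-\ell}/|w|)^2dw\le Cb^{-\ell}$.

By b), on a disc of radius $c\rho$, the function $s\mapsto\gamma_e((1+s)w)$ is within $|e|_D$ of its Taylor polynomial of degree $C\log D$. Apply the polynomial inequalities on the real diameter, apply Cauchy's estimate to the remainder, and integrate over $w$. This gives $\|w\cdot\nabla\gamma_e\|_{L^2((1-\rho)W)}\le C\rho^{-1}(\log D)^C|e|_D$. Since $\nu\ge c\rho$ on $W_\rho$, (7) follows. ■

The next lemma is the geometric core of the analysis. It applies to arbitrary generator matrices.

*Lemma 3:* Let $c_0=50n^2$, let $L$ be a sufficiently large integer, and let $\ell\le L$. Let $U$ be a finite subspace with $U+G_{c_0L}=G_\ell$. Suppose that $h$, extended by zero outside $W$, satisfies $\|h\|\le1$ and

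$$\|h\circ\tau_v-h\|\le\eta\quad(v\in U),\qquad\|h((1+s)\,\cdot)-h\|_{L^2(\mathbb R^n)}\le\eta\quad(|s|\le b^{-L}).\tag{8}$$

Then $\delta_k=\|h-E_kh\|$ satisfies $\delta_k\le C(\delta_{k+L}+\eta+b^{-L})$ for every $k\ge c_0L$.

*Proof:* Put $l_0=k-7L$, $l_1=k+4L$, $\ell'=(12n^2+2)L$, and $\Theta=\delta_{k+L}+\eta+b^{-L}$. The *position* of a point is its offset in its cell of level $l_0$, an element of $\mathbb T=[0,b^{-l_0})^n$. Digital subtraction of $v$ acts on positions by a map $\phi$ that permutes the values of each digit separately.

Fix a cell $Q$ of level $\ell'$. Take $v$, $s$, and $Y$ independent and uniform in $U$, $[0,b^{-l_0-L}]$, and $\mathbb T$. Let $\omega$ be the center of $Q\oplus v$, and let $\bar\omega\in b^{-l_1}\mathbb Z^n$ be nearest to $s\omega$. Define

$$\Delta=\phi(Y-\bar\omega)-\phi(Y)\ \text{ if }Y-\bar\omega\in\mathbb T,\qquad\Delta=0\ \text{ otherwise}.$$

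This vector depends on $Y$ only through its cell of level $l_1$.

*Step 1.* We claim that

$$\mathbb E\,|\exp(\mathrm i\xi\cdot\Delta)-1|^2\ge c\quad\text{for }b^{k-L}\le|\xi|\le b^{k+3L}.\tag{9}$$

Regard $\mathbb T$ as a torus, and put $\chi(Y)=\exp(\mathrm i\xi\cdot\phi(Y))=\prod_p\chi_p(Y_p)$. The squared moduli of its Fourier coefficients form a product probability measure $\mu=\mu_1\otimes\cdots\otimes\mu_n$, which depends on $v$.

The case $Y-\bar\omega\notin\mathbb T$ has probability $O(b^{-L})$. Except with probability $O(b^{-L/2})$, the points $Y-\bar\omega$ and $Y-s\omega$ share a cell of level $k+3L+\lfloor L/2\rfloor$, on which $\chi$ varies by $O(b^{-L/2})$. So, for fixed $v$, the expectation in (9) equals

$$\int\mathbb E_s|\exp(\mathrm is\,\zeta\cdot\omega)-1|^2d\mu(\zeta)+O(b^{-L/2})\ \ge\ c\,\mu\{|\zeta\cdot\omega|>b^{k-6L}\}-Cb^{-L/2}.$$

Since $\omega$ is uniform among the centers of the subcells of a cell of level $\ell$,

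$$\mathbb P(|\theta\cdot\omega|\le\rho)\le Cb^L\rho\qquad(|\theta|=1,\ \rho\ge b^{-\ell'}).\tag{10}$$

In particular, $\min_p|\omega_p|\ge b^{-2L}$ with probability $1-O(b^{-L})$. Call $v$ *exceptional* if this holds and $\mu\{|\zeta\cdot\omega|>b^{k-6L}\}\le\epsilon$, for a small constant $\epsilon$ chosen below. It suffices to show that exceptional $v$ have probability $O(b^{-L/2})$.

Let $v$ be exceptional. By Fubini's theorem, for each $p$ there is an interval $I_p$ of length $2b^{k-4L}$ with $\mu_p(I_p)\ge1-\epsilon$. If $(n+1)\epsilon<1$, some $\zeta\in\prod_pI_p$ satisfies $|\zeta\cdot\omega|\le b^{k-6L}$. For $l\ge k-3L$, Parseval's identity gives

$$\mathbb E_Y|\chi_p(Y_p+b^{-l})-\exp(\mathrm i\zeta_pb^{-l})\chi_p(Y_p)|^2\le4\epsilon+4b^{-2L}.$$

With probability $1/b$, the $l$th digit of $Y_p$ is zero. In that case $\chi_p(Y_p+b^{-l})=\exp(\mathrm i\theta_{p,l}\xi_pb^{-l})\chi_p(Y_p)$, where $\theta_{p,l}$ is an integer determined by $v$ and $0<|\theta_{p,l}|<b$. Choosing $\epsilon$ small, we obtain

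$$\operatorname{dist}\big((\zeta_p-\theta_{p,l}\xi_p)b^{-l},\,2\pi\mathbb Z\big)\le b^{-28n}/4\qquad(l\ge k-3L).\tag{11}$$

Take $p$ with $|\xi_p|$ maximal, and $l$ with $b^{-2}<|\xi_p|b^{-l}\le b^{-1}$. Then (11) shows that $|\zeta|\ge cb^{k-L}$.

Let the *pattern* of $v$ be the list of the $\theta_{p,l}$ for all $p$ and for $l=k-3L+28nj\le k+4L$, $j\ge0$. There are at most $Cb^{L/2}$ patterns. Suppose that $\zeta$ and $\tilde\zeta$ come from exceptional shifts with the same pattern. For every $j\ge0$, the number

$$x_j=(\zeta_p-\tilde\zeta_p)b^{-(k-3L+28nj)}$$

is then within $b^{-28n}$ of $2\pi\mathbb Z$. For the levels beyond $k+4L$, this uses $|\theta_{p,l}\xi_p|b^{-l}\le b^{-L}$.

If $|x_{j+1}|\le b^{-28n}$, then $|x_j|\le1$, and hence $|x_j|\le b^{-28n}$. Since $x_j\to0$, descending induction gives $|\zeta_p-\tilde\zeta_p|\le b^{k-3L}$.

Thus each pattern determines a vector $\zeta^0\neq0$ such that $|\zeta^0\cdot\omega|\le Cb^{-2L}|\zeta^0|$ for all its exceptional shifts. By (10), these have probability $O(b^{-L})$. Summing over the patterns proves (9).

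*Step 2.* Put $H=b^{12nL}$. Call $Q$ *good* if $|\mathbf m\cdot z|\ge b^{-\ell'}$ for all $z\in Q$ and all integer vectors with $0<|\mathbf m|_\infty\le H$. In each cell of level $\ell$, the other cells fill a proportion at most $CH^nb^{L-\ell'}\le1/2$.

Let $Q^\circ$ consist of the points of $Q$ at distance at least $b^{-\ell'-3}$ from its boundary, and let $g=E_{k+L}h$. We claim that

$$\sum_{Q\text{ good}}\mathbb E\int_{Q^\circ}|g(z+\Delta)-g(z)|^2dz\le C\Theta^2.\tag{12}$$

Take $r$ uniform in $[0,b^{-\ell'-3}]$, and define

$$y=(1-r)z,\qquad y'=\tau_v^{-1}\big((1-s)\,\tau_vy\big),\qquad z'=y'/(1-r).$$

The map $z\mapsto z'$ is composed of three dilations and two digital shifts, each changing measure by a bounded factor. Hence (8) gives $\int_W|g(z')-g(z)|^2dz\le C\Theta^2$.

Let $g^\sharp(z)$ be the oscillation of $g$ on the ball of radius $Cb^{-l_1}$ about $z$. Since $g$ is constant on the cells of level $k+L$, we have $\|g^\sharp\|\le Cb^{-L}$. So $\int_Wg^\sharp(z')^2dz\le C\Theta^2$ as well.

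Fix $v$, $s$, and $z\in Q^\circ$, with $Q$ good. The Erdős–Turán–Koksma inequality [18] states that a probability measure on the unit torus gives each box its volume, up to an error $C(H^{-1}+\sum_{0<|\mathbf m|_\infty\le H}|\hat P(\mathbf m)|)$, where $\hat P$ denotes its Fourier coefficients. For the law of $b^{l_0}y$ modulo 1, these coefficients are $O(b^{2\ell'-l_0})$, so the error is $O(1/H)$. Consequently, the position of $\tau_vy$ falls in each cell of level $l_1+3$ of $\mathbb T$ with at least half the uniform probability.

Moreover, $y\in Q$, so $|s\,\tau_vy-s\omega|_\infty\le b^{-l_1}/16$. Let $\mathcal Y$ be a cell of level $l_1$ with $\mathcal Y-\bar\omega\subset\mathbb T$. It contains a subcell of level $l_1+3$ with the following property: if the position of $\tau_vy$ lies in that subcell, then subtracting $s\,\tau_vy$ moves it into $\mathcal Y-\bar\omega$.

On that event, $z'-z=\Delta+O(b^{-l_1})$, where $\Delta$ is the value attached to $\mathcal Y$. Therefore,

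$$\mathbb E_Y|g(z+\Delta)-g(z)|^2\le C\,\mathbb E_r\big[|g(z')-g(z)|^2+g^\sharp(z')^2\big],$$

and integration proves (12).

*Step 3.* For each good $Q$, choose a cutoff $0\le\psi\le1$ supported in $Q^\circ$, with Lipschitz constant $Cb^{\ell'}$, and equal to 1 on a subcell $Q'$ of level $\ell'+2$. Since $|\Delta|\le Cb^{-l_0}$, (12) gives

$$\sum_Q\mathbb E\|(\psi g)(\cdot+\Delta)-\psi g\|^2\le C\Theta^2.$$

By (9) and Plancherel's theorem, the parts of the functions $\psi g$ with frequencies in $[b^{k-L},b^{k+3L}]$ have total squared norm at most $C\Theta^2$.

The part with higher frequencies has norm at most $Cb^{-L}\|g\|_{L^2(Q)}$, because translations by at most $b^{-k-3L}$ change $\psi g$ by no more than this amount. By Poincaré's inequality, the part with lower frequencies differs from its average $E_k$ by at most the same amount.

Thus $\|h-E_kh\|_{L^2(A)}\le C\Theta$, where $A$ is the union of the cells $Q'$. Now $E_\ell1_A\ge c$, and each $\tau_v$, $v\in U$, changes $h-E_kh$ by at most $\eta$. The assertion follows from (5). ■

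We now turn to the iteration. Fix a large integer $m$, which will be $\lceil\log_bN\rceil$. The letter $K$ denotes a quantity of the form $\exp(C\sqrt{\log m})$, whose constant may change from line to line. Define

$$T=\int_Wu_w\otimes u_w\,dw+b^{-m}I,\qquad S_\tau=\min(I,\tau T).$$

Then $\langle Te,e\rangle=|e|_m^2$ and $b^{-m}I\le T\le2I$. The operator $T$ has an orthonormal eigenbasis.

By (6), we can choose $\ell_0=\lceil C\log m\rceil$ so that $\operatorname{osc}_{\ell_0}h_e\le|e|_m/m$ for all $e$. Put $q_0=n\ell_0+t$, $M_0=b^{q_0}$, and $J=\lceil m^{1/10}\rceil$.

For the analysis only, we multiply each step $I-u_w\otimes u_w$ by $\exp(-b^{-m})$. Over $b^m$ steps, this changes the residual by a scalar factor between $\exp(-1)$ and 1. We use the following terms for these damped steps.

- A *block of level* $q$ based at $y\in G$ is the list $y\oplus j_0v_0\oplus\cdots\oplus j_{q-1}v_{q-1}$, for $0\le j<b^q$. The product of its steps is $\Pi_q(y)$.
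- A *letter* is a block of level $q_0$, read forward or backward.
- A *run* is any concatenation of letters, and its length is its number of points. The adjoint of the operator of a run is the operator of the reversed run.
- If a run takes $z$ to $z'$, its *loss* is $\mathcal L=\|z\|^2-\|z'\|^2$.

*Lemma 4:* If $z_0,\ldots,z_{M_0}$ are the states along a letter and $S=S_{M_0}$, then

$$\sum_j|z_j|_m^2\le K\mathcal L,\qquad\|S^{1/2}z_0\|^2+\|S^{-1/2}(z_0-z_{M_0})\|^2\le K\mathcal L.\tag{13}$$

*Proof:* Let $e_j$ and $a_j$ be the undamped states and coefficients, with $e_0=z_0$. Put

$$\epsilon^2=M_0^{-1}\sum_ja_j^2+b^{-m}\|e_0\|^2.$$

Then $\mathcal L\ge cM_0\epsilon^2$. Also $\|S^{-1/2}(e_{M_0}-z_{M_0})\|^2\le M_0\epsilon^2$, because $S\ge M_0b^{-m}I$. So we may work with the $e_j$.

Set $\ell=\lceil C_1\sqrt{\log m}\,\rceil$, $L=5\ell$, $q=nc_0L+t$, $M=b^q$, and $\eta=b^{-\ell/3}$, where $C_1$ is a large constant. The letter splits into consecutive groups of $M$ points, each a coset of $V_q$. Let $e^{(r)}$ be the state entering group $r$. Write $[\cdot]_r$ for the root mean square on that group, and $\operatorname{rms}$ for the root mean square over $r$.

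Among the $e_j$, choose a state $e$ that minimizes $A=|e|_m$. Put $h=h_e$ and $p_r=h-h_{e^{(r)}}$. At the points of group $r$, the value $|h_{e^{(r)}}|$ is at most the sum of the $|a_j|$ over that group. Furthermore, $\|e-e^{(r)}\|\le M_0\epsilon$. Using (6) with $D=2q_0$, we get

$$\operatorname{rms}\,[h-p_r]_r\le M\epsilon,\qquad\operatorname{osc}_\ell p_r\le\eta(\|p_r\|+\epsilon).\tag{14}$$

By (4), $\operatorname{rms}[h]_r\le2A$ and $\|p_r\|\le[p_r]_r+\operatorname{osc}_\ell p_r$. Hence $\operatorname{rms}\|p_r\|\le C(A+M\epsilon)$, which gives $\sum_j|e_j|_m^2\le CM_0(A+M\epsilon)^2$. The first inequality of (13) therefore follows if $A\le M^2\epsilon$.

Suppose that $A>M^2\epsilon$, and normalize so that $A=1$. Then $M\epsilon\le\eta$ and $\operatorname{rms}\operatorname{osc}_\ell p_r\le C\eta$. We verify (8), with $C\eta$ in place of $\eta$, for $U=V_q\cap G_\ell$. This subspace satisfies $U+G_{c_0L}=G_\ell$ by (3).

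Each $\tau_v$, $v\in U$, permutes every group and preserves the cells of level $\ell$. By (14), the root mean square of $h\circ\tau_v-h$ on the letter is at most $C\eta$. By (4) at level $\ell_0$, the same holds for its norm.

For dilations, let $\rho=b^{-2\ell}$. On $W_{2\rho}$, (7) bounds the norm of the difference in (8) by $Cb^{-L}\rho^{-2}(\log m)^C\le\eta$. The set $W\setminus W_{3\rho}$ is covered by cells of level $2\ell$ that fill a proportion $O(b^{-\ell})$ of each cell of level $\ell$. By (5), the norm of $h$ on this set is at most $C\eta$, which bounds the rest of the difference.

Now iterate Lemma 3 from $k=c_0L$ until the level exceeds $\ell_0$, where $\|h-E_{\ell_0}h\|\le1/m$. We obtain $\delta_k\le C^{\ell_0/L+1}\eta$, which tends to 0 as $m\to\infty$ if $C_1$ is large enough. By (4) at level $k$,

$$\|h-p_r\|\le\delta_k+[h-E_kh]_r+[h-p_r]_r+\operatorname{osc}_\ell p_r.$$

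The root mean square of the right side is at most $2\delta_k+1/m+C\eta$. Since also $b^{-m/2}\|e^{(r)}\|\le\epsilon\le\eta$, some state has $|e^{(r)}|_m<1$. This contradicts the minimality of $A$.

For the second inequality, let $P_k$ be the spectral projection of $T$ on $[0,2b^{-k}]$, for $0\le k\le q_0$. Then $S\le\sum_kb^{k+1}TP_k$. By (6) with $D=q_0$, we have $\|P_ku_w\|\le Cq_0^Cb^{-k/2}$.

By the first inequality, some $j\le b^k$ satisfies $b^k|e_j|_m^2\le K\mathcal L$. For this $j$, the Cauchy–Schwarz inequality gives $\|P_k(e_0-e_j)\|^2\le Cq_0^C\mathcal L$. Thus $b^k|P_ke_0|_m^2\le K\mathcal L$, and summing over $k$ bounds $\|S^{1/2}e_0\|^2$.

Finally, let $e'=e_0-e_{M_0}$, which is the sum of the units of the letter with coefficients $a_j$. By (4), $|\langle e',g\rangle|\le C(M_0\mathcal L)^{1/2}|g|_m$ for every $g$. Since $S^{-1}\le I+(M_0T)^{-1}$ and $\|e'\|^2\le2\langle e',e_0\rangle$,

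$$\|S^{-1/2}e'\|^2\le2\|S^{-1/2}e'\|\,\|S^{1/2}e_0\|+C\mathcal L.$$

This completes the proof. ■

The estimate extends from letters to runs. For a spectral projection $P$ of $T$, let $\mathcal E(P)$ be the sum, over the letters of a run, of $\|PS^{1/2}z_0\|^2+\|PS^{-1/2}(z_0-z_{M_0})\|^2$. It is additive in $P$, and $\mathcal E(I)\le K\mathcal L$.

*Lemma 5:* Let a run of length $\tau$, with operator $\Pi$, take $z$ to $z'$.

1) For every spectral projection $P$ of $T$,

$$\|PS_\tau^{1/2}z\|^2+\|PS_\tau^{1/2}z'\|^2+\|PS_\tau^{-1/2}(z-z')\|^2\le C\mathcal E(P)\le K\mathcal L.\tag{15}$$

2) If $\tau'$ is a multiple of $M_0$ and $2^J\tau'\le\tau$, the loss in the last $\tau'$ steps is at most $\exp(-m^{1/20})\mathcal L$.

3) $\|\Pi^rS_\tau^{1/2}\|\le K(r+1)^{-1/2}$ for all $r\ge0$.

*Proof:* For $0<s\le1$, $s_R=\min(1,Rs)$, and real numbers $x_r$,

$$s_R(x_0^2+x_R^2)+s_R^{-1}(x_R-x_0)^2\le C\sum_{r<R}\big(sx_r^2+s^{-1}(x_{r+1}-x_r)^2\big).$$

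If $Rs\le1$, this follows from $(x_r-x_0)^2\le R\sum_j(x_{j+1}-x_j)^2$. Otherwise, apply that case to the first and the last $\lfloor1/s\rfloor$ steps. Applying the inequality to each coordinate in the eigenbasis of $T$ gives 1).

From $\mathcal L\le2\langle z-z',z\rangle$ and (15), we get $\mathcal L\le K\|S_\tau^{1/2}z\|^2$ for every run. Let $\mathcal L(\tau')$ be the loss in the last $\tau'$ steps. Apply this bound to those steps, and apply (15) to the preceding $\tau'$ steps. The result is

$$\mathcal L(\tau')\le K\big(\mathcal L(2\tau')-\mathcal L(\tau')\big).$$

So $\mathcal L(\tau')\le(1-1/K)\mathcal L(2\tau')$, after enlarging $K$, and $J$ iterations give 2).

For 3), write

$$(r+1)\langle(I-\Pi)\Pi^rz,g\rangle=\sum_{s=0}^r\langle S_\tau^{-1/2}(I-\Pi)\Pi^sz,\ S_\tau^{1/2}(\Pi^*)^{r-s}g\rangle.$$

By (15), and because losses telescope, the right side is at most $K\|z\|\|g\|$. Thus $\|(I-\Pi)\Pi^r\|\le K/(r+1)$. For $y=(\Pi^*)^rg$, (15) now gives

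$$\|S_\tau^{1/2}y\|^2\le2K\|y\|\,\|(I-\Pi^*)y\|\le K\|g\|^2/(r+1).$$

Taking adjoints proves 3). ■

Part 3) would give the desired rate if consecutive blocks were equal. They differ by digital shifts, whose effect is estimated next.

*Lemma 6:* Let $2J\le i\le m$, let $z=\Pi_i(y_0)f$ with $\|f\|\le1$, and put $\Phi(y)=\Pi_i(y)z$. For every $y\in G$,

$$\|\Phi(y\oplus v)-\Phi(y)\|\le1/m\quad(v\in G_{4J}),\tag{16}$$

$$\sum_{k=2J}^{i-1}\max_{a\in\mathbb F_b}\|\Phi(y\oplus av_k)-\Phi(y)\|^2\le KJ.\tag{17}$$

*Proof:* Consider the run formed by the block at $y_0$ followed by the block at $y$. Its loss is at most 1. Fix a unit vector $g$.

For (16), telescope $\langle\Phi(y\oplus v)-\Phi(y),g\rangle$ over single steps. The term of a point $w$ is at most

$$|(h_eh_{g'})(w\oplus v)-(h_eh_{g'})(w)|.$$

Here $e$ is the corresponding state of the block at $y$, and $g'$ is a state of the reversed shifted block started from $g$. By (13), the sums of $|e|_m^2$ and of $|g'|_m^2$ are at most $K$.

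By (6), the term is at most $Cm^Cb^{-2J}|e|_m|g'|_m$ if $|w|\ge b^{-2J}$, and at most $Cm^C|e|_m|g'|_m$ in any case. By (3), each block of level $2J$ contains at most $C$ points with $|w|<b^{-2J}$. For each letter containing such a point, apply Lemma 5, part 2), to the $b^{2J}$ steps ending with that letter. These runs have bounded overlap, so the letters in question have total loss at most $C\exp(-m^{1/20})$. Using (13) on them proves (16).

For (17), let $z_r^k$ be the states at the endpoints of the level-$k$ subblocks of the block at $y$. Put $F_k^2=\sum_r\|z_{r+1}^k-z_r^k\|^2$. The shift by $av_k$ permutes the $b$ subblocks of level $k$ inside each subblock of level $k+1$.

Let $\Pi=(I-D_b)\cdots(I-D_1)$ be the operator of one subblock of level $k+1$, and let $\Pi'$ be the permuted product. The terms of first order cancel, so $\Pi-\Pi'$ is a bounded sum of signed products of at least two factors $D_s$. We have $\|D_s\|\le2$, and $\|S_{b^k}^{-1/2}D_s\|\le K$ by (15). If $\zeta_0,\ldots,\zeta_b$ are the successive states along $\Pi$, it follows that

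$$\|S_{b^k}^{-1/2}(\Pi-\Pi')\zeta_0\|\le K\max_s\|D_s\zeta_0\|\le K\sum_s\|\zeta_s-\zeta_{s-1}\|.$$

Telescope over the subblocks of level $k+1$. By (15), the backward states $g'$ started from $g$ satisfy $\sum\|S_{b^k}^{1/2}g'\|^2\le K$. Hence $\|\Phi(y\oplus av_k)-\Phi(y)\|\le KF_k$.

To bound $F_k^2$, split the spectrum of $T$ into three ranges.

- On the eigenvalues at most $b^{-k-J}$, we have $I\le b^{-J}S_{b^k}^{-1}$. By (15), the contribution is at most $Kb^{-J}$.
- On the eigenvalues above $b^{J-k}$, we have $S_{b^{k-J}}=I$. Each $z_r^k$, including $z$ itself, is the final state of a block of level $k$. Apply (15) to the last $b^{k-J}$ steps of that block, and then part 2) of Lemma 5. The contribution is at most $K\exp(-m^{1/20})$.
- If $P_k$ projects on the remaining eigenvalues, (15) bounds their contribution by $C\mathcal E(P_k)$.

Each eigenvalue belongs to the last range for at most $2J$ values of $k$. Therefore $\sum_kF_k^2\le KJ$. ■

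Put $\kappa=\lfloor\frac1{12}\log_bm\rfloor$ and $R=b^\kappa$. Call an index $j$ *rare* if some linear functional $\psi$ on $G/G_{4J}$ has $\psi(v_j)\ne0$, while $\psi(v_k)\ne0$ for at most $2m^{4/5}$ indices $k\le j$. Call a level $i\in[2J,m]$ *regular* if $[i,i+\kappa)$ contains no rare index.

*Lemma 7:* There are at most $Cm^{9/10}$ rare indices. If $i$ is regular and $v\in\operatorname{span}\{v_i,\ldots,v_{i+\kappa-1}\}$, then

$$\|(\Pi_i(y\oplus v)-\Pi_i(y))\,\Pi_i(y_0)\|\le m^{-1/8}\quad\text{for all }y,y_0\in G.\tag{18}$$

*Proof:* From a finite set of rare indices, pick the largest one, $j$, with its functional $\psi$. Delete all $k\le j$ with $\psi(v_k)\ne0$, and repeat. The selected functionals are triangular on the selected vectors, so they are linearly independent. There are thus at most $\dim(G/G_{4J})=4nJ$ rounds, each deleting at most $2m^{4/5}$ indices.

For (18), take $\Phi$ as in Lemma 6, and consider a random walk on $G$ with $\Lambda=\lceil Cm^{3/10}\rceil$ steps. Each step draws $k\in\{0,\ldots,m-1\}$ and $a\in\mathbb F_b$ uniformly. It adds $av_k$ if $2J\le k<i$, and does nothing otherwise. Let $\Xi$ be the total displacement. Since (17) holds at every point,

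$$\mathbb E\|\Phi(y\oplus\Xi)-\Phi(y)\|\le\Lambda(KJ/m)^{1/2}\le Km^{-3/20}\quad\text{for every }y.$$

By regularity, a functional on $G/G_{4J}$ that is nonzero on $v$ is nonzero on at least $m^{4/5}$ of the $v_k$ with $2J\le k<i$. So, except with probability $b^{4nJ}(1-m^{-1/5})^\Lambda\le1/m$, the class of $v$ modulo $G_{4J}$ lies in the span of the vectors used by the walk.

Given the indices, $\Xi$ is uniform on that span. By (16), it follows that

$$\|\mathbb E\,\Phi(y\oplus v\oplus\Xi)-\mathbb E\,\Phi(y\oplus\Xi)\|\le3/m.$$

Hence $\|\Phi(y\oplus v)-\Phi(y)\|\le Km^{-3/20}\le m^{-1/8}$. ■

We can now state the main result.

*Theorem 1:* Let $\sigma$ be admissible, and let $w_1,w_2,\ldots$ be consecutive points of a digital (t, n)-sequence in base $b$, with any shift and any starting index. For every $f\in L^2(X)$ and $N\ge3$, the residual of (1) satisfies

$$\|e_N\|\le\inf_g\big\{\|f-g\|+\vartheta_N\|g\|_{\mathcal V}\big\},\qquad\vartheta_N=C\,N^{-1/2+C/\sqrt{\log\log N}},\tag{19}$$

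where $C$ depends only on $\sigma$, $X$, $B$, $b$, and $t$. In particular, $\|e_N\|\to0$ for every $f\in L^2(X)$.

*Proof:* The map $f\mapsto e_N$ is a linear contraction. So it suffices to prove $\|e_N\|\le\vartheta_N$ for $f=u_w$ and $N$ large. Take $m=\lceil\log_bN\rceil$, and use damped steps.

Put $i_\nu=2J+\nu\kappa$, as long as $i_\nu\le m-3$. First advance to the next index divisible by $b^{i_0}$, reaching a state $z^0$. Stage $\nu$ takes $z^\nu$ to $z^{\nu+1}$: it advances to the next index divisible by $b^{i_{\nu+1}}$, and then through one full block of level $i_{\nu+1}$. In total, at most $4b^{m-3}\le N$ points are used. Define

$$Y_\nu=\|S_{b^{i_\nu}}^{-1/2}z^\nu\|\ge\|z^\nu\|.$$

By (6), $\|T^{-1/2}u_w\|\le Cm^C$ for all $w$. Since $z^0$ is a combination of at most $b^{2J}$ units with coefficients bounded by 1, we have $Y_0\le Cm^Cb^{2J}$. Each stage is a run of length at most $2b^{i_{\nu+1}}$, so (15) gives $Y_{\nu+1}\le KY_\nu$.

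Suppose that $i=i_\nu$ is regular, and write $S=S_{b^i}$. Consider $r\le R$ consecutive blocks of level $i$ inside one block of level $i+\kappa$. Let their operators be $A_1,\ldots,A_r$, and their states $z_0,\ldots,z_r$. By (18), $\|(A_s-A_1)A_1\|\le m^{-1/8}$. Induction then gives

$$\|A_s\cdots A_1-A_1^s\|\le sm^{-1/8}\le s^{-1/2}.$$

Together with part 3) of Lemma 5, this yields

$$\|z_s\|\le K(s+1)^{-1/2}\|S^{-1/2}z_0\|.\tag{20}$$

By (15) and the Cauchy–Schwarz inequality,

$$\sum_{2^k\le s<\min(2^{k+1},r)}\|S^{-1/2}(z_{s+1}-z_s)\|\le K2^{k/2}\|z_{2^k}\|\le K\|S^{-1/2}z_0\|.$$

There are $O(\log m)$ such ranges, and the step $s=0$ is bounded directly by (15). So $\|S^{-1/2}z_r\|\le K\|S^{-1/2}z_0\|$.

The stage consists of two runs of this kind, and the second has $r=R$. Therefore $\|z^{\nu+1}\|\le KR^{-1/2}Y_\nu$ and $\|S^{-1/2}z^{\nu+1}\|\le KY_\nu$. Since $S_{Rb^i}^{-1}\le I+R^{-1}S^{-1}$, we conclude that $Y_{\nu+1}\le KR^{-1/2}Y_\nu$.

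The number of stages lies between $(m-2J-\kappa-3)/\kappa$ and $m/\kappa$. By Lemma 7, at most $Cm^{9/10}$ of them are not regular. The residual norm is nonincreasing, and hence

$$\|e_N\|\le Cm^Cb^{2J}\,K^{m/\kappa}\,b^{-(m-2J-\kappa-3)/2}\,R^{Cm^{9/10}}\le b^{-m/2}\exp\big(Cm/\sqrt{\log m}\,\big).$$

This proves (19).

For the last assertion, it remains to see that the units span a dense subspace. If $\gamma_e=0$ on $W$, differentiation in $\alpha$ at $\alpha=0$ gives $\sigma^{(|\mathbf j|)}(\beta)\int_Xe(x)x^{\mathbf j}dx=0$ for all multi-indices $\mathbf j$ and all $|\beta|\le B$. As $\sigma$ is analytic and not a polynomial, all the moments of $e$ vanish, and $e=0$. ■

## V. Comparison With Other Assignments of the Weights

In this section, $\sigma$ is admissible and $e_N$ is as in Theorem 1. We write $e_N'$ and $a_N'$ for the residuals and coefficients of (1) along any other sequence in $W$. That sequence may be random, or it may depend on the target, as when the best of several candidates is chosen at each step [19].

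*Proposition 1:* For arbitrarily large $N$, there is $f$ with $\|f\|_{\mathcal V}\le1$ such that every choice of the weights gives $\|e_N'\|\ge cN^{-1/2}(\log N)^{-C}$.

*Proof:* The operator $\int_Wu_w\otimes u_w\,dw$ is compact and injective. So it has unit eigenvectors $\varphi$ with arbitrarily small eigenvalues $\lambda>0$. Since $\|h_\varphi\|^2=\lambda$, the target

$$f=\lambda^{1/2}\varphi=\lambda^{-1/2}\int_Wh_\varphi(w)u_w\,dw$$

has $\|f\|_{\mathcal V}\le1$. By (6), $\|h_\varphi\|_\infty^2\le A\lambda$, with $A=C\log^C(1/\lambda)$.

Take the inner product of $f=e_N'+\sum_ja_j'u_{w_j'}$ with $\varphi$, and use $\sum_j(a_j')^2\le\lambda$. This gives $\lambda^{1/2}\le\|e_N'\|+\lambda(NA)^{1/2}$. The choice $N=\lfloor1/(4A\lambda)\rfloor$ yields $\|e_N'\|\ge\lambda^{1/2}/2$, and the assertion follows. ■

Thus the exponent in (19) is optimal on the variation class. The comparison can also be made for each target separately.

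*Corollary 1:* Let $f\in L^2(X)$ and $0<\theta\le1/2$. If $\|e_N'\|=O(N^{-\theta})$, or if $\mathbb E\|e_N'\|=O(N^{-\theta})$ for a random sequence, then $\|e_N\|\le N^{-\theta+o(1)}$.

*Proof:* Take $g=f-e_N'$ in (19). By the Cauchy–Schwarz inequality on dyadic ranges,

$$\|g\|_{\mathcal V}\le\sum_{j\le N}|a_j'|\le\|f\|+\sum_{2^k<N}2^{k/2}\|e_{2^k}'\|.$$

The right side, or its expectation, is $O(N^{1/2-\theta}\log N)$. ■

Consequently, in the range $\theta\le1/2$, neither random sampling nor a search among candidate units improves the convergence exponent of a digital (t, n)-sequence, for any target. The analysis does not decide whether the factor $N^{o(1)}$ in (19) can be removed.
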